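# An optimal projection algorithm for estimation under arbitrary non-convex constraints

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the minimization of a loss over an arbitrary closed set that is accessible only through Euclidean projection. In this generality, projected gradient descent is known to succeed only when a restricted condition number $\kappa$ is below 2 or 3. We determine what is possible for every $\kappa$. Suppose that a least squares loss has restricted condition number $\kappa$ along mixtures of $q$ points of the set, and that the estimate may mix $r$ points. Then the constrained minimum can be approximated efficiently within a factor $\alpha\ge1$ if and only if
$$\alpha r(q+1-\kappa)\ge\kappa q .$$
When this inequality holds, a deterministic algorithm succeeds with a dimension-free number of projections. When it fails, every randomized algorithm needs exponentially many projections, and the problem is NP-hard under randomized reductions even for sets with an explicit polynomial-time projection. It follows that $(k-1)/(k+1)$ is the sharp restricted isometry threshold of order $k$ for general unions of subspaces. For general smooth losses, an average of $O(\kappa)$ points matches the best point of any set to any accuracy $\epsilon$ after $O\{\kappa\log(1/\epsilon)\}$ projections, and no deterministic method can accelerate this rate.

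*Some key words:* Compressed sensing; Generative prior; List decoding; Majorization-minimization; Oracle complexity; Projected gradient descent; Restricted condition number; Structured sparsity.

---

Many estimators in statistics and machine learning minimize a loss over a non-convex set. The set may describe a structured sparsity pattern (Baraniuk et al., 2010), a rank constraint, or the range of a generative network (Bora et al., 2017). Often the only usable handle on it is a routine that returns a nearest point. One call to this routine solves the problem when the Hessian of the loss is a multiple of the identity. Correlated covariates, unequal weights and non-quadratic losses all destroy this isotropy, so it is natural to ask how much ill-conditioning a projection routine can absorb.

For general sets, the existing answers concern projected gradient descent and require the restricted condition number $\kappa$ to be small. Blumensath (2011) proves recovery over unions of subspaces when $\kappa<3/2$. The condition $\kappa<2$ suffices for arbitrary sets (Jain & Kar, 2017), and a condition of this kind underlies guarantees for generative priors (Shah & Hegde, 2018). Control of the curvature on sums of three model elements permits $\kappa<3$ (Bahmani et al., 2016). Larger values can be handled if the set is nearly convex close to a good initial point (Barber & Ha, 2018). Greedy and conditional gradient arguments tolerate any $\kappa$ (Shalev-Shwartz et al., 2010; Allen-Zhu et al., 2017), but they accumulate about $\kappa\log(1/\epsilon)$ points to reach accuracy $\epsilon$. Both the estimate and the order of the conditioning assumption then grow without bound as $\epsilon\to0$.

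Much more is known for plain sparsity and rank. Hard thresholding succeeds once the sparsity is inflated by a factor $O(\kappa^2)$ (Jain et al., 2014). Liu & Barber (2020) lower the factor to $2\kappa-1$ and show that no iterative thresholding rule does better, while Axiotis & Sviridenko (2021, 2022) obtain a factor $O(\kappa)$ for sparse vectors by adaptive regularization. Lin et al. (2026) rule out any smaller power of $\kappa$ under a small-set expansion hypothesis. These algorithms act on individual coordinates or singular values, and the quadratic and logarithmic factors reappear in the analysis of overlapping groups (Jain et al., 2016). To our knowledge, it has remained open whether the constants 2 and 3 are real barriers, and whether an accuracy-free inflation factor exists for general sets.

We answer both questions with exact constants. Our algorithm maintains an ensemble of feasible points and exchanges one member per projection, so as to decrease the loss at the ensemble mean plus a multiple of the ensemble variance. It assumes nothing about the geometry of the set. A matching lower bound applies to all algorithms, and a coding argument converts it into NP-hardness at the same threshold. The constants 2, 3 and $2\kappa-1$ all turn out to be special cases of one formula.

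## 1. BACKGROUND AND ENSEMBLE FORMULATION

Let $\mathcal C\subset\mathbb R^p$ be nonempty and closed, and let $P_{\mathcal C}(u)$ denote a point of $\mathcal C$ nearest to $u$. An algorithm is given a loss $f$, a point $x_0\in\mathcal C$, the constants introduced below, and an oracle for $P_{\mathcal C}$. It competes with $f_*=\inf_{x\in\mathcal C}f(x)$. We write $\mathcal C_k$ for the set of convex combinations of at most $k$ points of $\mathcal C$, and $\mathcal C^{+k}$ for the set of sums of $k$ points. For instance, if $\mathcal C$ consists of the $s$-sparse vectors, then both sets consist of the $ks$-sparse vectors.

Our main case is the least squares loss $f(x)=\|Ax-y\|^2/2$. We say that it is conditioned at order $q$, with constants $0<\mu\le L$ and ratio $\kappa=L/\mu$, if
$$\|A(z-z')\|^2\le L\|z-z'\|^2,\qquad \|A(z-x)\|^2\ge\mu\|z-x\|^2\qquad(z,z'\in\mathcal C;\ x\in\mathcal C_q).\tag{1}$$
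The matrix $A$ may have a large null space. When $q=1$, condition (1) says that $A$ is bi-Lipschitz on $\mathcal C$. For a general differentiable loss, put $B(x',x)=f(x')-f(x)-\nabla f(x)^T(x'-x)$. The corresponding assumption is restricted smoothness and strong convexity,
$$B(x',x)\le\frac L2\|x'-x\|^2,\qquad B(z,x)\ge\frac\mu2\|z-x\|^2\qquad(z\in\mathcal C;\ x,x'\in\mathcal C_q).\tag{2}$$

Fix $\kappa$, $q$ and an output size $r$. We call a factor $\alpha\ge1$ *attainable* if, for each $\epsilon>0$, some algorithm making polynomially many oracle calls in $p$ returns
$$\hat x\in\mathcal C_r,\qquad f(\hat x)\le\alpha f_*+\epsilon f(x_0)\tag{3}$$
with probability at least $1/2$ on every least squares problem obeying (1). The choice $r=1$ demands a feasible estimate, while $\alpha=1$ demands a fit as good as that of the best feasible point. The answer is governed by the number
$$R=\frac{\kappa q}{q+1-\kappa},\tag{4}$$
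with $R=\infty$ when $\kappa\ge q+1$. We always have $R\ge\kappa$. Theorems 1 and 2 below show that $\alpha$ is attainable exactly when $\alpha r\ge R$.

To reach this bound we optimize over ensembles $Z=(z_1,\ldots,z_m)\in\mathcal C^m$ of a fixed size $m>R$. Denote the mean of $Z$ by $\bar z$ and its variance by
$$V(Z)=\frac1m\sum_i\|z_i-\bar z\|^2=\frac1{m^2}\sum_{i<j}\|z_i-z_j\|^2.\tag{5}$$
Our objective is
$$F(Z)=f(\bar z)+\frac\rho2V(Z),\qquad \rho=\mu-b,\qquad b=\frac{L-\mu}{m-1}.\tag{6}$$
Here $\rho>0$ because $m>\kappa$. The variance bounds the squared distance from $\bar z$ to $\mathcal C$ and vanishes on constant ensembles, so no feasible competitor is charged for it. A loss penalized by the variance of a mixture is the criterion of $Q$-aggregation (Dai et al., 2012), where it serves to obtain sharp oracle inequalities. Here it limits the cost of discarding ensemble members.

### 1·1. *Majorization and subsampling*

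We use two standard tools. The first is majorization-minimization, in which an objective is decreased by decreasing an upper bound that touches it at the current point (Lange, 2016). As in distance majorization (Chi et al., 2014), our bounds are spherical quadratics, so that the set enters only through $P_{\mathcal C}$.

The second is Maurey's sampling argument (Pisier, 1981), applied without replacement. If $\xi$ is the mean of $k$ members of $Z$ drawn in this way, the finite population variance formula gives
$$E(\xi)=\bar z,\qquad E\|\xi-\bar z\|^2=\omega_kV(Z),\qquad\omega_k=\frac{m-k}{k(m-1)}.\tag{7}$$
We also use the notation $\omega_k$ for non-integer $k$. It is decreasing in $k$ and tends to $1/k$ as $m\to\infty$.

## 2. SEQUENTIAL EXCHANGE OF ENSEMBLE MEMBERS

The algorithm starts from the ensemble $Z_0=(x_0,\ldots,x_0)$. It performs $T$ exchange steps and then prunes one of the resulting ensembles to size $r$.

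### 2·1. *Deriving the exchange step*

Suppose that $Z'$ is obtained from $Z$ by replacing $z_i$ with a point $z\in\mathcal C$. The mean moves by $(z-z_i)/m$, and
$$V(Z')=V(Z)+\frac{\|z-\bar z\|^2-\|z_i-\bar z\|^2}{m}-\frac{\|z-z_i\|^2}{m^2}.$$
Under (1), or under (2) with $m=q$, we also have
$$f(\bar z')\le f(\bar z)+\frac1m\nabla f(\bar z)^T(z-z_i)+\frac L{2m^2}\|z-z_i\|^2 .$$
The constants in (6) satisfy $(L-\rho)/m=b$. Combining the two displays therefore gives
$$F(Z')\le F(Z)+H_i(z)/m,\tag{8}$$
with equality at $z=z_i$, where
$$H_i(z)=\nabla f(\bar z)^T(z-z_i)+\frac\rho2\left(\|z-\bar z\|^2-\|z_i-\bar z\|^2\right)+\frac b2\|z-z_i\|^2.$$

Minimizing every $H_i$ over $\mathcal C$ would take $m$ projections. It is enough to minimize their average
$$\bar H(z)=\nabla f(\bar z)^T(z-\bar z)+\frac\mu2\|z-\bar z\|^2-\frac{\mu-2b}2V(Z),\tag{9}$$
and to choose the departing member afterwards. One exchange step thus computes
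$$z^+=P_{\mathcal C}\{\bar z-\mu^{-1}\nabla f(\bar z)\},\qquad i^+\in\operatorname*{argmin}_iH_i(z^+).\tag{10}$$
It replaces $z_{i^+}$ by $z^+$ if $H_{i^+}(z^+)<0$, and otherwise leaves the ensemble unchanged. The cost is one gradient, one projection and $O(mp)$ arithmetic operations.

### 2·2. *Pruning and comparison with gradient methods*

Given the target factor $\alpha$, we select from the iterates $Z_0,\ldots,Z_T$ one that minimizes
$$G(Z)=f(\bar z)+\frac{L\omega_r}{2\alpha}V(Z).\tag{11}$$
For a list $W$ of $k\ge r$ points with mean $\bar w$, define
$$J(W)=f(\bar w)+\frac L2\left(\frac1r-\frac1k\right)S(W),\qquad S(W)=\frac1{k(k-1)}\sum_{i<j}\|w_i-w_j\|^2,$$
with $S(W)=0$ when $k=1$. Starting from the selected ensemble, we repeatedly delete the member whose removal leaves the smallest value of $J$, until $r$ members remain. Their mean is the estimate $\hat x$. Pruning uses no projections.

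Projected gradient descent takes a short step of length about $1/L$ and moves all the way to the projection. The update (10) takes a long step of length $1/\mu$ and gives the projection only the weight $1/m$. Long steps followed by averaging also appear in the conditional gradient methods of Allen-Zhu et al. (2017) and Garber & Wolf (2021), where old points are downweighted. The variance penalty allows us to remove a point at every exchange, so the ensemble never grows.

### 2·3. *Convergence*

The objective (6) is not convex, and the iterates need not approach its minimum. Nevertheless, an exchange makes progress whenever $f(\bar z)+L\omega_RV(Z)/2$ exceeds $f_*$. By (7), this quantity is what smoothness would guarantee for a subsample of size $R$, which explains the role of (4). The following result is proved in Appendix 1.

**THEOREM 1.** *Let $\kappa<q+1$ and $\alpha\ge1$. Let the integer $m$ satisfy $m\ge\max(q,r)$, $m>R$ and*
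$$\theta=\kappa(\omega_R-\omega_r/\alpha)>0.$$
*Assume either that* (a) *$f$ is a least squares loss obeying* (1), *or that* (b) *$f$ obeys* (2), *$m=q$ and $\alpha=1$. Then after $T$ projections the estimate $\hat x\in\mathcal C_r$ satisfies*
$$f(\hat x)\le\alpha\left[f_*+e^{-\theta T/m}\{f(x_0)-f_*\}\right].\tag{12}$$

If $\alpha r>R$, then $\theta>0$ for all large $m$, and (3) follows with a number of calls independent of $p$. The boundary case $\alpha r=R$ follows by slightly increasing $\alpha$, because $f_*\le f(x_0)$. Thus every $\alpha\ge\max(1,R/r)$ is attainable.

When $m=q=r$ and $\alpha=1$, the requirement becomes $r>2\kappa-1$. This extends the constant of Liu & Barber (2020) from sparsity and rank to all closed sets. The choice $m=q=r=\lceil4\kappa\rceil$ gives $\theta=1-2(\kappa-1)/(m-1)\ge1/2$, and hence
$$f(\hat x)-f_*\le e^{-T/(10\kappa)}\{f(x_0)-f_*\}.\tag{13}$$

Stable recovery is a further consequence. If $y=Ax_*+\varepsilon$ with $x_*\in\mathcal C$, and $r\le q$, then (1), (12) and the triangle inequality give
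$$\mu^{1/2}\|\hat x-x_*\|\le(1+\alpha^{1/2})\|\varepsilon\|+\alpha^{1/2}e^{-\theta T/(2m)}\|Ax_0-y\|.\tag{14}$$
Taking $r=1$ and $\alpha>R$, we obtain recovery by a feasible estimate whenever $\kappa<q+1$.

Exact projections are not essential. If each projection minimizes squared distance up to an additive error $\zeta$, then (12) holds with an extra term $\mu\zeta/2$ inside the brackets.

## 3. HARDNESS RESULTS

We prove the lower bounds under conditions that favour the algorithm. The set is a finite union of linear subspaces, the loss is a known least squares loss, and $x_0=0$. The estimate may be any element of $\mathcal C^{+r}$, which contains $\mathcal C_r$. In place of (1) we impose the stronger restricted isometry condition
$$\kappa^{-1}\|x\|^2\le\|Ax\|^2\le\|x\|^2\qquad(x\in\mathcal C^{+(q+1)}).\tag{15}$$

### 3·1. *Sets given by an oracle*

The first result allows arbitrary queries and unlimited computation between them. It is proved in Appendix 2.

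**THEOREM 2.** *Fix $\kappa>1$, positive integers $q$ and $r$, and $\alpha\ge1$ with $\alpha r<R$. There are constants $\epsilon_0,c_0>0$ and, for infinitely many $p$, a diagonal matrix $A$ and a vector $y$ with the following property. For every randomized algorithm making at most $T$ oracle calls, there is a finite union of subspaces $\mathcal C\subset\mathbb R^p$ obeying* (15) *on which the event*
$$\hat x\in\mathcal C^{+r},\qquad f(\hat x)\le\alpha f_*+\epsilon_0f(0)\tag{16}$$
*has probability at most $2(T+1)e^{-c_0p}$. If $\kappa>q+1$, then moreover $y=Ax_*$ for a unique $x_*\in\mathcal C$, and the same bound holds, with $\hat x$ unrestricted, for the event*
$$\|\hat x-x_*\|\le\epsilon_0\|x_*\|.\tag{17}$$

The hard set consists of several known subspaces and one hidden line. The known subspaces intercept every query that is not already correlated with the hidden direction, but no combination of $r$ of them fits the data well enough. When $\alpha r<\kappa$, the proof of the bound for (16) also allows all eigenvalues of $A^TA$ to lie in $[1/\kappa,1]$.

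### 3·2. *Sets with an explicit projection*

One might hope to do better by inspecting the projection routine. The next result, proved in Appendix 3, shows that this does not move the threshold.

**THEOREM 3.** *Under the assumptions of Theorem 2, there is a family of problems $(A,y,\mathcal C)$ obeying* (15), *indexed by a set of binary strings, with the following properties. The pair $(A,y)$ and the exact projection of any rational vector are computable from the index in polynomial time. Unless* $\mathrm{NP}=\mathrm{RP}$, *no randomized polynomial-time algorithm that is given the index achieves* (16) *with probability at least $1/2$ on every member of the family. If $\kappa>q+1$, the same is true of* (17).

Here the hidden direction encodes the solution of a Boolean formula. A query can land on the hidden line only if it is correlated with that codeword, and in this case the projection routine recovers the codeword from the query by list decoding.

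### 3·3. *Impossibility of acceleration*

If $\mathcal C$ is a single subspace, conjugate gradients reach accuracy $\epsilon$ with $O\{\kappa^{1/2}\log(1/\epsilon)\}$ projections. Appendix 4 shows that this speed is lost for unions of lines.

**THEOREM 4.** *Let $\kappa>4$, $T\ge1$ and $p=4T+5$. For every deterministic algorithm making at most $T$ oracle calls, there are a finite union of lines $\mathcal C\subset\mathbb R^p$, a nonzero $x_*\in\mathcal C$ and a matrix $A$ such that the inequalities in* (15) *hold on the whole span of $\mathcal C$, while the output on data $y=Ax_*$ satisfies*
$$\|\hat x-x_*\|\ge\tfrac34(1-4/\kappa)^T\|x_*\|.$$

On such problems (13) gives $\|\hat x-x_*\|^2\le\kappa e^{-T/(10\kappa)}\|x_*\|^2$. For $\kappa\ge8$ and $\epsilon\le1/\kappa$, the deterministic oracle complexity of recovery to relative error $\epsilon$ is therefore of exact order $\kappa\log(1/\epsilon)$.

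## 4. EXAMPLES

### 4·1. *Model-based compressed sensing*

Let $\mathcal C$ be a closed union of subspaces. For $k\ge2$, let $\delta_k$ be the smallest constant such that $|\,\|Ax\|^2-\|x\|^2|\le\delta_k\|x\|^2$ on $\mathcal C^{+k}$. Condition (1) then holds with $q=k-1$ and $\kappa=(1+\delta_k)/(1-\delta_k)$. By (14), stable recovery is possible for every such model when
$$\delta_k<\frac{k-1}{k+1}.$$
After rescaling $A$, Theorems 2 and 3 show that no larger constant suffices. The familiar conditions $\delta_2<1/3$ and $\delta_3<1/2$ correspond to $\kappa<2$ and $\kappa<3$. They are thus optimal among all efficient algorithms for general models.

### 4·2. *Generative priors with correlated measurements*

Suppose that $\mathcal C$ lies in a union of $M$ subspaces of dimension at most $s$. This covers the range of a network of rectified linear units with $s-1$ inputs, depth $D$ and width $W$, for which $\log M=O(sD\log W)$ (Bora et al., 2017). Let the $n$ rows of $n^{1/2}A$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is unknown with eigenvalues in $[1,\kappa_0]$. Set $\mu=25/36$, $L=49\kappa_0/36$ and $q=\lceil4L/\mu\rceil$.

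On a fixed subspace of dimension $d$, the ratio $\|Ax\|/\|\Sigma^{1/2}x\|$ is uniformly within $(d^{1/2}+t)/n^{1/2}$ of one, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $t=n^{1/2}/12$ and a union bound over the $M^{q+1}$ sums of $q+1$ subspaces. Condition (1) then holds with probability at least $1-2e^{-n/576}$ as soon as
$$n\ge576(q+1)(s+\log M).$$
Thus $O\{\kappa_0(s+\log M)\}$ noiseless measurements suffice to recover every signal in the model at a linear rate. There is no restriction on $\kappa_0$, and the sample size does not depend on the target accuracy.

### 4·3. *Structured sparsity and small ensembles*

Under (2) at order $\lfloor2\kappa\rfloor$, Theorem 1 matches the best point of $\mathcal C$ to any accuracy with an average of $\lfloor2\kappa\rfloor$ points. This applies to tree-sparse vectors, to signals with few jumps, and to sparse probability vectors (Kyrillidis et al., 2013), all of which have efficient projections. Averaging preserves every convex constraint that the points of $\mathcal C$ satisfy. If (2) holds at all orders, we may take $q$ large and reduce the count to $\lfloor\kappa\rfloor+1$. Even for plain sparsity and rank, this is asymptotically half the inflation factor of optimal thresholding.

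For a learning interpretation, let $\mathcal C$ be the set of fitted value vectors of a hypothesis class on a fixed sample. Projection is then unweighted least squares regression on responses of our choice. If the loss of each observation has second derivative in $[\mu,L]$, this oracle yields an average of $\lfloor\kappa\rfloor+1$ hypotheses whose empirical risk exceeds the minimum over the class by an arbitrarily small amount. By the remark following Theorem 2, fewer than $\kappa$ hypotheses can require exponentially many calls, even for weighted least squares.

## 5. DISCUSSION

The inequality $\alpha r\ge R$ describes how conditioning, the size of the estimate and the quality of fit trade against each other for sets known through their projections. The same threshold governs oracle complexity and polynomial-time computation, and it is reached by an algorithm that uses one projection per step.

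The lower bounds concern the worst set, and particular models can be easier. For sparse vectors, $\ell_1$ minimization succeeds under the weaker condition $\delta_k<\{(k-1)/k\}^{1/2}$ (Cai & Zhang, 2014). Our results show that any such improvement must use more than the availability of an efficient projection. It would be useful to identify the geometric properties that permit it.

Three limitations remain. The algorithm takes $\mu$ and $L$ as inputs. For non-quadratic losses we treat only $\alpha=1$ and $r\le q$, although the threshold is sharp in that range. Finally, Theorem 4 is restricted to deterministic algorithms, whereas Theorems 2 and 3 allow randomization.

## APPENDIX 1

### *Proof of Theorem 1*

We assume the hypotheses of the theorem throughout. The first lemma transfers the curvature bound from mixtures of $q$ points to the mean of $m$ points.

**LEMMA A1.** *For all $Z\in\mathcal C^m$ and $z\in\mathcal C$,*
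$$B(z,\bar z)\ge\frac\mu2\|z-\bar z\|^2-\frac{L-\mu}2\,\omega_qV(Z).$$

*Proof.* In case (b) we have $\omega_q=0$, and the claim is part of (2). In case (a), let $AZ=(Az_1,\ldots,Az_m)$. By (1) and (5), $V(AZ)\le LV(Z)$. Let $\xi\in\mathcal C_q$ be the mean of $q$ members drawn without replacement. Taking expectations in $\|A(z-\xi)\|^2\ge\mu\|z-\xi\|^2$ and applying (7) to both $Z$ and $AZ$ gives
$$\|A(z-\bar z)\|^2+\omega_qV(AZ)\ge\mu\|z-\bar z\|^2+\mu\omega_qV(Z).$$
The claim follows because $B(z,\bar z)=\|A(z-\bar z)\|^2/2$. □

**LEMMA A2.** *We have $L\omega_R\le\rho\le\mu$. If one exchange step takes $Z$ to $Z'$, then*
$$F(Z')\le F(Z)-\frac1m\left\{f(\bar z)+\frac{L\omega_R}2V(Z)-f_*\right\}.\tag{A1}$$

*Proof.* Put $c=\mu-2b-(L-\mu)\omega_q$. Clearly $c\le\rho\le\mu$. Since $(L-\mu)\omega_q=b(m-q)/q$ and $(q+1-\kappa)/q=\kappa/R$,
$$c=\mu-\frac{b(m+q)}q=\mu\,\frac{m(q+1-\kappa)-\kappa q}{q(m-1)}=\frac{L(m-R)}{R(m-1)}=L\omega_R.$$
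Fix $z\in\mathcal C$. Whether or not the exchange is accepted, (8) and (10) imply
$$m\{F(Z')-F(Z)\}\le\min_iH_i(z^+)\le\bar H(z^+)\le\bar H(z).\tag{A2}$$
Substituting $\nabla f(\bar z)^T(z-\bar z)=f(z)-f(\bar z)-B(z,\bar z)$ into (9) and applying Lemma A1 yields
$$\bar H(z)\le f(z)-f(\bar z)-cV(Z)/2.$$
Taking the infimum over $z$ proves (A1). □

**LEMMA A3.** *Pruning an ensemble $Z$ produces $\hat x$ with $f(\hat x)\le f(\bar z)+L\omega_rV(Z)/2$.*

*Proof.* Let $W$ be a sublist of size $k>r$, and obtain $W'$ by deleting a uniformly chosen member. By (5) and (7) applied to $W$, we have $E(\bar w')=\bar w$ and $E\|\bar w'-\bar w\|^2=S(W)/\{k(k-1)\}$. Therefore
$$Ef(\bar w')\le f(\bar w)+\frac L2\left(\frac1{k-1}-\frac1k\right)S(W).$$
In case (b) this follows from (2), since both means lie in $\mathcal C_q$. In case (a) it follows from the same variance identity for $AW$ and the bound $S(AW)\le LS(W)$.

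If $k\ge3$, then $ES(W')=S(W)$, because $2S$ is an average over pairs. If $k=2$, then $r=1$ and the coefficient of $S(W')$ in $J(W')$ is zero. In both cases $EJ(W')\le J(W)$, so the best deletion does not increase $J$. The initial value of $J$ is $f(\bar z)+L\omega_rV(Z)/2$, and the final value is $f(\hat x)$. □

The theorem now follows by combining the last two lemmas.

*Proof of Theorem 1.* Write $F_t$, $G_t$ and $V_t$ for the values at $Z_t$, and put $s=L\omega_r/\alpha$. Then $\theta\mu=L\omega_R-s$, so Lemma A2 gives $0\le s<\rho\le\mu$ and $0<\theta\le1$. Whenever $G_t>f_*$, the expression in braces in (A1) equals
$$G_t-f_*+\frac{\theta\mu}2V_t\ \ge\ \theta\left(G_t-f_*+\frac{\rho-s}2V_t\right)=\theta(F_t-f_*),$$
and hence $F_{t+1}-f_*\le(1-\theta/m)(F_t-f_*)$.

Either $G_t\le f_*$ for some $t<T$, or this contraction holds at all $T$ steps. Since $G_T\le F_T$ and $F_0=f(x_0)\ge f_*$, both alternatives give
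$$\min_{t\le T}G_t\le f_*+e^{-\theta T/m}\{f(x_0)-f_*\}.$$
Lemma A3 shows that $f(\hat x)\le\alpha\min_tG_t$, using $f\ge0$ in case (a) and $\alpha=1$ in case (b). This proves (12).

An inexact projection adds at most $\mu\zeta/2$ to the right side of (A2). Repeating the argument with $f_*+\mu\zeta/2$ as the comparison level proves the statement at the end of §2·3. □

## APPENDIX 2

### *Proof of Theorem 2*

We first choose constants that do not depend on the dimension. Because $\alpha r<R$, there is a rational $\lambda\in[0,1)$ with
$$\frac{q+1-\kappa}{\kappa q}<\lambda^2<\frac1{\alpha r}.\tag{A3}$$
When $\kappa>q+1$ we take $\lambda=0$. The bound for (16) uses only (A3), so for that bound we may instead take $\lambda^2>1/\kappa$ whenever $\alpha r<\kappa$.

For an integer $N\ge2(q+r+1)$ and positive rationals $K$, $\sigma$ and $\beta$ with $K>1$ and $\beta^2\ge2(q+1)$, define
$$\Lambda=K^2\sigma^2+\frac{K^2+\beta^{-2}}{1/q-1/N},\qquad\nu=\left(\frac1r-\frac1N\right)\sigma^2.$$
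As $K\to1$, $\sigma\to0$ and $\beta,N\to\infty$, we have $\Lambda\to q$ and $\nu/\{\sigma^2(1+\nu)\}\to1/r$. By (A3), we can therefore fix these constants so that
$$\frac{1+\lambda^2\Lambda}{1+\Lambda}>\frac1\kappa,\qquad\frac\nu{1+\nu}>\alpha\lambda^2K^2\sigma^2.\tag{A4}$$
Finally, fix a rational $\eta\in(0,1/2)$ and then $\epsilon_0>0$ such that
$$K^2\eta^2(1+\beta^2)<K^2-1,\qquad\epsilon_0<\frac\nu{1+\nu}-\alpha\lambda^2K^2\sigma^2,\qquad\epsilon_0^2<\frac{K^2\sigma^2(1-\eta^2)}{1+K^2\sigma^2}.\tag{A5}$$

For $d\ge2$ let $p=(N+1)(d+1)$. Write a point of $\mathbb R^p$ as $x=(a,w,U)$, with $a\in\mathbb R$, $w\in\mathbb R^d$ and $U\in\mathbb R^{N\times(d+1)}$, where the last block carries the Frobenius norm. Set $Ax=(a,\lambda w,U)$ and $y=(1,0,0)$, so that
$$2f(x)=(a-1)^2+\lambda^2\|w\|^2+\|U\|^2.$$
Let $v_i\in\mathbb R^N$ be the $i$th coordinate vector minus $N^{-1}(1,\ldots,1)^T$. These vectors sum to zero and satisfy $v_i^Tv_j=1_{\{i=j\}}-1/N$, and any $N-1$ of them are linearly independent. Define the subspaces
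$$\mathcal D_i=\left\{\big(a,\ w,\ v_i(\sigma a,\beta w^T)\big):a\in\mathbb R,\ w\in\mathbb R^d\right\}\qquad(i=1,\ldots,N),$$
and let $\mathcal D$ be their union. For a unit vector $g\in\mathbb R^d$, put
$$x_g=(1,K\sigma g,0),\qquad\mathcal C(g)=\mathcal D\cup\mathbb Rx_g.$$
The oracle breaks ties in the order $\mathcal D_1,\ldots,\mathcal D_N,\mathbb Rx_g$. We call $(a,w,U)$ *aligned* with $g$ if $|g^Tw|>\eta\|w\|$.

**LEMMA A4.** *Every $(a,w,U)\in\mathcal D^{+k}$ satisfies*
$$\|U\|^2\ge(1/k-1/N)(\sigma^2a^2+\beta^2\|w\|^2).\tag{A6}$$
*Moreover, $\mathcal C(g)$ obeys* (15) *for every unit vector $g$.*

*Proof.* After merging summands from the same subspace, we can write $U=\sum_{i\in I}v_iu_i^T$, where $|I|\le k$ and $\sum_iu_i^T=(\sigma a,\beta w^T)$. Then
$$\|U\|^2=\sum_i\|u_i\|^2-N^{-1}\Big\|\sum_iu_i\Big\|^2,$$
and the Cauchy–Schwarz inequality gives (A6).

Next we show that every $x=(a,w,U)\in\mathcal C(g)^{+(q+1)}$ satisfies
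$$\|w\|^2\le\Lambda(a^2+\|U\|^2).\tag{A7}$$
If $x\in\mathcal D^{+(q+1)}$, then (A6) and the lower bounds on $N$ and $\beta$ give $\|w\|\le\|U\|$. This suffices because $\Lambda\ge1$. Otherwise $x=(a-a')x_g+(a',w',U)$ for some $(a',w',U)\in\mathcal D^{+q}$. In that case, by Cauchy–Schwarz and (A6),
$$\|w\|\le K\sigma|a|+K\sigma|a'|+\|w'\|\le K\sigma|a|+\left(\frac{K^2+\beta^{-2}}{1/q-1/N}\right)^{1/2}\|U\|.$$
A second use of Cauchy–Schwarz proves (A7).

The function $(1+\lambda^2t)/(1+t)$ decreases in $t\ge0$. Hence (A7) and (A4) imply $\|Ax\|^2\ge\|x\|^2/\kappa$. The upper bound in (15) holds because $\lambda<1$. □

**LEMMA A5.** *If $u$ is not aligned with $g$, then $P_{\mathcal C(g)}(u)=P_{\mathcal D}(u)$.*

*Proof.* Write $u=(a,w,U)$. A nearest point maximizes $\Gamma(x)=2u^Tx-\|x\|^2$. Let $x_i$ be the point of $\mathcal D_i$ whose first two blocks are $a/(1+\sigma^2)$ and $w/(1+\beta^2)$. Since $\sum_iv_i=0$ and $\|v_i\|\le1$,
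$$\max_{x\in\mathcal D}\Gamma(x)\ge\frac1N\sum_i\Gamma(x_i)\ge\frac{a^2}{1+\sigma^2}+\frac{\|w\|^2}{1+\beta^2}\equiv\Gamma_0.$$
The maximum of $\Gamma$ on the line $\mathbb Rx_g$ is
$$\frac{(a+K\sigma g^Tw)^2}{1+K^2\sigma^2}\le\frac{(|a|+K\sigma\eta\|w\|)^2}{1+K^2\sigma^2}\le\Gamma_0\,\frac{1+\sigma^2+K^2\sigma^2\eta^2(1+\beta^2)}{1+K^2\sigma^2},$$
where the last step is Cauchy–Schwarz. The final fraction is less than one by (A5), so the line is strictly farther from $u$ than $\mathcal D$ when $\Gamma_0>0$. When $\Gamma_0=0$, the nearest point on the line is the origin, which belongs to $\mathcal D$. □

**LEMMA A6.** *Each $x\in\mathbb R^p$ determines, by linear algebra and without reference to $g$, a list of at most $2^N$ vectors that contains $g$ whenever $x$ satisfies* (16) *for $\mathcal C(g)$. Furthermore, if $\|x-x_g\|\le\epsilon_0\|x_g\|$, then $x$ is aligned with $g$.*

*Proof.* If $x=(a,w,U)\in\mathcal D^{+r}$, then (A6) gives
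$$2f(x)\ge(a-1)^2+\nu a^2\ge\nu/(1+\nu).$$
We also have $2f_*\le2f(x_g)=\lambda^2K^2\sigma^2$ and $2f(0)=1$. By (A5), such an $x$ violates (16).

A point satisfying (16) therefore has the form $x=tx_g+\sum_{i\in I}x_i$, where $t\ne0$, $x_i\in\mathcal D_i$ and $|I|<r$. Given $I$, the last block of $x$ determines every $x_i$, because the vectors $v_i$ with $i\in I$ are linearly independent. Subtraction then gives $tx_g$, and hence $g$. Trying each $I$ produces the list.

Finally, if $x$ is not aligned with $g$, then
$$\|x-x_g\|^2\ge\|w\|^2-2K\sigma\eta\|w\|+K^2\sigma^2\ge K^2\sigma^2(1-\eta^2)>\epsilon_0^2\|x_g\|^2.\qquad□$$

It remains to choose the hidden direction at random.

*Proof of Theorem 2.* Let $g$ be uniform on the unit sphere of $\mathbb R^d$. A fixed point is aligned with $g$ with probability at most $2e^{-d\eta^2/2}$, by the standard bound on spherical caps (Ball, 1997, Lemma 2.2).

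Fix the internal randomness of the algorithm and run it with the oracle $P_{\mathcal D}$. Its queries and its output $\hat x$ do not depend on $g$. Outside an event of probability at most $2(T+1)e^{-d\eta^2/2}$, none of these points is aligned with $g$. By Lemma A5 and induction on the calls, the run with the oracle $P_{\mathcal C(g)}$ is then identical. The finite list attached to $\hat x$ contains $g$ with probability zero, so Lemma A6 excludes (16).

When $\kappa>q+1$ we have $\lambda=0$ and $y=Ax_g$. The solution $x_*=x_g$ is unique in $\mathcal C(g)$ by (15), and Lemma A6 excludes (17) as well.

Averaging over the internal randomness shows that, for some fixed $g$, the probability that either event occurs is at most $2(T+1)e^{-d\eta^2/2}$. Since $d\ge p/\{2(N+1)\}$, we may take $c_0=\eta^2/\{4(N+1)\}$. □

## APPENDIX 3

### *Proof of Theorem 3*

We rely on two published results, stated here in the forms that we need.

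**THEOREM A1** (Guruswami & Sudan, 1999). *Let $\mathbb F$ be a finite field, let $E$ be a set of points in $\mathbb F^2$ whose first coordinates need not be distinct, and let $k\ge1$. The polynomials of degree at most $k$ whose graphs contain more than $(k|E|)^{1/2}$ points of $E$ can be listed in time polynomial in $k$ and $|\mathbb F|$.*

**THEOREM A2** (Valiant & Vazirani, 1986). *Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. Then* $\mathrm{NP}=\mathrm{RP}$.

Retain the constants of Appendix 2. Given $k$, let $Q$ be the smallest power of 4 exceeding $64k/\eta^6$, and let $\mathbb F$ be the field with $Q$ elements. Put $d=Q^2$ and index the coordinates of $\mathbb R^d$ by $\mathbb F^2$. For $s\in\{0,1\}^k$, let $g_s$ be $Q^{-1/2}$ times the indicator of the graph of the polynomial $\sum_js_jt^{j-1}$. These are rational unit vectors of the kind used by DeVore (2007) to construct sensing matrices.

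**LEMMA A7.** *Given a rational $w\in\mathbb R^d$, all $s$ with $|g_s^Tw|>\eta\|w\|$ can be listed in polynomial time.*

*Proof.* The list is empty if $w=0$. Otherwise let $E$ be the set of coordinates $j$ with $w_j^2>\eta^2\|w\|^2/(4Q)$, so that $|E|\le4Q/\eta^2$. Suppose that the graph associated with $s$ contains $\ell$ points of $E$. Splitting the inner product between $E$ and its complement gives
$$|g_s^Tw|\le(\ell/Q)^{1/2}\|w\|+\eta\|w\|/2.$$
Thus every $s$ that we seek has
$$\ell>\eta^2Q/4>2(kQ)^{1/2}/\eta\ge(k|E|)^{1/2},$$
where the middle inequality follows from the choice of $Q$. Theorem A1 lists all such polynomials, and each can be checked directly. □

*Proof of Theorem 3.* The indices are the Boolean formulas $\varphi$ having exactly one satisfying assignment. If $\varphi$ has $k$ variables and solution $s$, its problem is that of Appendix 2 with $\mathcal C=\mathcal C(g_s)$. The pair $(A,y)$ depends only on $k$, and Lemma A4 gives (15).

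The projection can be computed from $\varphi$ without knowing $s$. Given $u=(a,w,U)$, apply Lemma A7 to $w$ and evaluate $\varphi$ at each listed assignment. If one of them satisfies $\varphi$, then it is $s$, and we project onto all $N+1$ subspaces and return the nearest result. If none does, then $u$ is not aligned with $g_s$, and Lemma A5 shows that $P_{\mathcal D}(u)$ is correct. All subspaces have rational bases, so the computation is exact and takes polynomial time.

Now suppose that an algorithm returns a rational $\hat x$ satisfying (16). Lemma A6 gives a list of constant length containing $g_s$, and applying Lemma A7 to each entry recovers $s$. If instead $\kappa>q+1$ and $\hat x$ satisfies (17), then $\hat x$ is aligned with $g_s$, and Lemma A7 recovers $s$ from its second block. In either case the candidates can be tested against $\varphi$, and Theorem A2 completes the proof. □

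## APPENDIX 4

### *Proof of Theorem 4*

We use a resisting oracle in the manner of Nemirovski & Yudin (1983). Let $d=2T+2$ and write $x=(a,v,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. Set $Ax=(a,v)$, $y=(1,0)$, $\tau=1-4/\kappa$ and $K^2=3/2$.

Given orthonormal systems $v_0,\ldots,v_{T-1}$ and $g_0,\ldots,g_T$ in $\mathbb R^d$, define
$$h_T=\tau^Tg_T,\qquad h_t=(1-\tau^2)^{1/2}\tau^tg_t+h_{t+1}\qquad(0\le t<T).$$
The inner product of $h_s$ and $h_t$ is $\tau^{2\max(s,t)}$. Let $\mathcal C$ be the union of the lines through
$$z_t=\big(1,\ \tau^tv_t,\ K(h_0-h_t)\big)\quad(0\le t<T),\qquad x_*=(1,0,Kh_0).$$
Ties are broken in the order $z_0,\ldots,z_{T-1},x_*$. Clearly $Ax_*=y$.

**LEMMA A8.** *The inequalities in* (15) *hold on the span of $\mathcal C$.*

*Proof.* Every element of the span can be written as
$$x=ax_*+\sum_tc_t\tau^{-t}(z_t-x_*)=\Big(a,\ \sum_tc_tv_t,\ Kah_0-K\sum_tc_t\tau^{-t}h_t\Big),$$
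so $\|Ax\|^2=a^2+\|c\|^2$. The Gram matrix of the vectors $\tau^{-t}h_t$ has entries $\tau^{|s-t|}$. Its row sums, and hence its eigenvalues, are at most $(1+\tau)/(1-\tau)$. By Cauchy–Schwarz, the squared norm of the third block of $x$ is at most
$$K^2\left(1+\frac{1+\tau}{1-\tau}\right)(a^2+\|c\|^2)=\frac{3\kappa}4\|Ax\|^2.$$
Therefore $\|Ax\|^2\le\|x\|^2\le(1+3\kappa/4)\|Ax\|^2\le\kappa\|Ax\|^2$. □

*Proof of Theorem 4.* We may assume that the algorithm makes exactly $T$ queries $u_0,\ldots,u_{T-1}$. On receiving $u_t$, choose a unit vector $v_t$ orthogonal to the earlier $v_j$ and to the second blocks of $u_0,\ldots,u_t$. Likewise choose $g_t$ orthogonal to the earlier $g_j$ and to the third blocks of these queries. The points $z_0,\ldots,z_t$ are now determined, and we answer with the projection onto the union of their lines. After the output, choose $g_T$ orthogonal to the earlier $g_j$ and to the third blocks of $\hat x$ and of all queries. These choices are possible because $d=2T+2$.

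We check that the answers agree with the final set. For $j>t$, the differences $z_j-z_t$ and $x_*-z_t$ involve only vectors $v_l$ and $g_l$ with $l\ge t$, so they are orthogonal to $u_t$. Thus $u_t$ has the same inner product with $z_j$ and $x_*$ as with $z_t$. Meanwhile $\|z_t\|^2=(5-\tau^{2t})/2$ increases with $t$ and stays below $\|x_*\|^2=5/2$. No later line is therefore closer to $u_t$ than the line through $z_t$, and each answer equals $P_{\mathcal C}(u_t)$.

The component of $x_*-\hat x$ along $(0,0,g_T)$ is $K\tau^T$. Hence
$$\|\hat x-x_*\|\ge(3/5)^{1/2}\tau^T\|x_*\|\ge\tfrac34\tau^T\|x_*\|,$$
and Lemma A8 supplies the conditioning. □
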